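\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fracn}{\tfrac1n}

\title{A Computational Lower Bound for High-Dimensional Errors-in-variables Models with Inaccurate Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $s$-sparse linear regression with errors in the design, where the error variances are known only up to an accuracy $b$. The $\ell_q$ error bound of Belloni, Rosenbaum and Tsybakov for this problem contains a term $s^{1/q}b|\theta^*|_\infty$ that does not decrease with the sample size $n$. We show that this term can be statistically avoidable and yet computationally unavoidable, and we locate its constant. Fix a small $\rho>0$. We consider Gaussian models whose design covariance is within $\rho$ of the identity on sparse vectors, and in which the irrelevant covariates are instruments of strength at least $s^{-\rho}$. For $1\le q\le2$ and $n$ of order at least $s^{1+2\rho}\log p$, exhaustive search uses no estimate of the variances and attains the known-variance rate up to a factor $s^\rho$. Now let $b\le\rho/10$, and let $n$ and $p\ge s^{1+\rho}$ be polynomial in $s$. Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time estimator has worst-case error at least $(1-\rho)s^{1/q}b|\theta^*|_\infty$ on the same class, for infinitely many $s$. For $q\le 2$, hard thresholding matches this bound up to a factor $1+O(\rho)$ when $n\ge s^{1+3\rho}/b^2$. The gap arises on designs for which sparse regression with known error variances is computationally easy.
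\end{abstract}

\section{Introduction}

We study the errors-in-variables model
\begin{align*}
y&=X\theta^*+\xi,\\
Z&=X+W,
\end{align*}
in which only $y\in\R^n$ and the $n\times p$ matrix $Z$ are observed. The noises $\xi$ and $W$ are centered, and $\theta^*\in\R^p$ has at most $s$ non-zero entries. The columns of $W$ are uncorrelated, and $D$ denotes the diagonal matrix of their variances.

The MU selector of Rosenbaum and Tsybakov \cite{RT1} needs only a bound on the entries of $W$. Later procedures \cite{LW,RT2,BRT17,DZ} correct the Gram matrix by subtracting $D$ or an accurate estimate of it. In particular, the conic estimator of \cite{BRT17} attains, for well-conditioned designs,
\begin{equation}\label{oracle}
|\hat\theta^C-\theta^*|_q\le Cs^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1).
\end{equation}
Belloni, Rosenbaum and Tsybakov \cite{BRT16} allow a pilot estimate $\widehat D$ of arbitrary accuracy, $|\widehat D-D|_\infty\le b$. Their $\{\ell_1,\ell_2,\ell_\infty\}$-compensated MU selector is a second order cone program. Under a sensitivity condition on the design and for $s\le c\min\{\sqrt{n/\log p},1/b\}$, it satisfies with high probability
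\begin{equation}\label{brt}
|\hat\theta-\theta^*|_q\le Cs^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1)+Cs^{1/q}\,b\,|\theta^*|_\infty .
\end{equation}
They obtain the same bound without a pilot, with $b$ replaced by an upper bound $\bar\delta^2$ on the squared errors. We call the last term in \eqref{brt} the \emph{pilot term}, and we ask how far it can be improved.

For Gaussian designs with independent columns, a term of this kind reflects the classical lack of identifiability \cite{Rei,KL,BM}. Correlation changes the picture. A column of $Z$ outside the support of $\theta^*$ is uncorrelated with $y-Z\theta^*=\xi-W\theta^*$, so it is a valid instrument. If there are enough relevant instruments, then $\theta^*$ is identified without any knowledge of $D$. One could hope for a better convex program that benefits from such instruments whenever they are present.

Our main result rules this out, unless $\mathsf{NP}=\mathsf{RP}$. We fix a small $\rho>0$ and work with Gaussian designs that are within $\rho$ of isotropic on sparse vectors. We also require the instruments to have strength $\iota$, in the sense of Section~\ref{sec:assump}. Both conditions involve the design covariance only, and not $\theta^*$. On this class, with $\iota=s^{-\rho}$, we prove three statements.
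\begin{itemize}
\item For $1\le q\le 2$ and $n\ge C\iota^{-2}s\log p$, an exhaustive search that ignores the pilot attains \eqref{oracle} up to the factor $1/\iota$ (Theorem~\ref{th:iv}).
\item For $1\le q\le2$, $b\le\rho$ and $n\ge C\rho^{-2}s\log p$, a polynomial-time estimator attains \eqref{brt} with the constant $1+17\rho$ in the pilot term (Theorem~\ref{th:ht}).
\item Let $b\le\rho/10$, and let $n$ and $p\ge s^{1+\rho}$ be polynomial in $s$. Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time estimator has, for infinitely many $s$, worst-case error at least $(1-\rho)s^{1/q}b|\theta^*|_\infty$ (Theorem~\ref{th:lower}).
\end{itemize}
Thus, in the worst case, an efficient estimator gains almost nothing from the instruments, not even a constant factor. The ratio between the best polynomial-time error and the best unrestricted error can be any fixed power of $s$.

Computational lower bounds for sparse regression with an observed design, such as \cite{ZWJ,GVV,LMW}, exploit a small restricted eigenvalue or a large restricted condition number. Here the restricted condition number is arbitrarily close to one, and \eqref{oracle} would be attained in polynomial time if $D$ were known. The difficulty is caused by the inaccuracy of $\widehat D$. The closest result in spirit is due to Gu, Fang, Xu, Guo and Fan \cite{Gu}, who show that estimating an invariant regression from several environments is NP-hard even when it is identified. We know of no earlier computational lower bound for the pilot term.

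The central step of the proof hides an ill-conditioned sparse linear system inside a nearly isotropic errors-in-variables model, with the unknown $D-\widehat D$ absorbing its solution. The other ingredients come from complexity theory. Spreading a witness through a list-decodable code is an idea of Kumar and Sivakumar \cite{KS}. The sparse system is built from locally dense codes and tensor products, following \cite{DMS,AK} and, over the reals, Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR}. Symmetric tensors of higher order are used by Kudria and Luo \cite{KuL} to prove hardness of unique shortest vector and bounded distance decoding problems. We make no claim of novelty for hardness of unique decoding as such. We need a version over the reals with a polynomial stability bound, and we prove it in full.

Section~\ref{sec:assump} sets out the assumptions. Sections~\ref{sec:iv} and~\ref{sec:ht} give the two upper bounds, and Section~\ref{sec:lower} gives the lower bound. The sparse linear system is constructed in the Appendix.

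\section{Notation, assumptions, and preliminary lemmas}\label{sec:assump}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $|\cdot|_q$ for the $\ell_q$-norm. For a vector $v$ and an index set $T$, the vector $v_T$ equals $v$ on $T$ and vanishes elsewhere. We put $|v|_{(s)}=\max_{|T|\le s}|v_T|_2$. For a symmetric matrix $M$, $\|M\|$ is the operator norm, and $\|M\|_{(k)}$ is the largest operator norm of a principal submatrix of order at most $k$. The support of $\theta^*$ is $J^*$.

Throughout, we fix a rational number $0<\rho\le1/12$ and an integer $K\ge3$, and we assume $p\ge Ks$. The letters $C,c$ denote positive constants whose values may change. They are absolute in Sections~\ref{sec:assump}--\ref{sec:ht} unless stated otherwise.

\subsection{Design matrix}

{\it
\begin{itemize}
\item[(A1)] The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma\succeq(1-\rho)I$ and $\|\Sigma\|_{(Ks)}\le1+\rho$.
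\item[(A2)] For every $T\subset[p]$ with $|T|\le Ks$ and every $\Delta$ supported in $T$,
\[
|(\Sigma\Delta)_{T^c}|_{(s)}\ge\iota\,|\Delta|_2 .
\]
\end{itemize}}
\noindent Assumption (A2) says that every sparse combination of covariates is correlated with some $s$ covariates outside $T$. We call $\iota\in(0,1]$ the \emph{strength of the instruments}. The matrix $\Sigma$ is unknown.

\subsection{Disturbances}

{\it
\begin{itemize}
\item[(A3)] The entries of $\xi$ are i.i.d.\ $\mathcal N(0,1)$. The rows of $W$ are i.i.d.\ $\mathcal N(0,D)$, where $D$ is diagonal with entries in $[0,1]$. The variables $X$, $W$, $\xi$ are independent.
\item[(A4)] A non-random diagonal matrix $\widehat D$ with $|\widehat D-D|_\infty\le b$ is given.
\end{itemize}}

\begin{remark}\label{rem:source}
If $s\le c\sqrt{n/\log p}$, then (A1) implies the sensitivity condition of \cite{BRT16} for $1\le q\le2$, with high probability. To see this, let $\Psi=X^TX/n$, and let $\Delta\ne0$ satisfy $|\Delta_{J^c}|_1\le u|\Delta_J|_1$ with $|J|\le s$. Then $|\Delta|_1^2\le(1+u)^2s|\Delta|_2^2$. Since $|\Psi-\Sigma|_\infty\le C\sqrt{(\log p)/n}$ with high probability, we get $|\Psi\Delta|_\infty|\Delta|_1\ge\Delta^T\Psi\Delta\ge|\Delta|_2^2/2$ for $c=c(u)$ small. By interpolation,
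\[
|\Psi\Delta|_\infty\ge\tfrac12\{(1+u)^2s\}^{-1/q}|\Delta|_q .
\]
Conditioning on $X$, we see that \eqref{brt} applies in our model when also $sb\le c$.
\end{remark}

\subsection{Bounds on the stochastic error terms}

Define
\[
\zeta=\fracn Z^T(y-Z\theta^*)+D\theta^*,\qquad \Xi=\fracn Z^TZ-\Sigma-D .
\]
For every $\theta\in\R^p$, with $\Delta=\theta-\theta^*$, we have the identity
\begin{equation}\label{identity}
\fracn Z^T(y-Z\theta)=\zeta-D\theta-(\Sigma+\Xi)\Delta .
\end{equation}

\begin{lemma}\label{lem:noise}
Assume (A1), (A3) and $n\ge s\log p$. With probability at least $1-1/p$,
\[
|\zeta|_\infty\le C\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1),\qquad \|\Xi\|_{(3s)}\le C\sqrt{\frac{s\log p}{n}} .
\]
\end{lemma}

\begin{proof}
Each $\zeta_j$ is a centered average of $n$ independent products of two Gaussian variables, with variances at most $3$ and $1+|\theta^*|_2^2$. For a $3s$-sparse unit vector $v$, $v^T\Xi v$ is a centered average of squares of Gaussian variables with variance at most $3$. Apply Bernstein's inequality. Take a union bound over $j$ in the first case. In the second case, take it over $1/4$-nets of the $3s$-dimensional coordinate spheres, which contain at most $(9p)^{3s}$ points in total.
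\end{proof}

We also use the following standard fact; see \cite[Lemma 5.1]{BDDW}.

\begin{lemma}\label{lem:jl}
Let $F$ be a matrix of independent random signs with $k$ rows, and let $\mathcal H$ be a fixed subspace of dimension at most $r$, $r\ge1$. Outside an event of probability $e^{Cr-ck}$, we have $\frac k2|x|_2^2\le|Fx|_2^2\le2k|x|_2^2$ for all $x\in\mathcal H$.
\end{lemma}

\subsection{Polynomial-time estimators}

A \emph{polynomial-time estimator} is a randomized Turing machine that runs in polynomial time and outputs a rational vector. It receives $s$, $b$, $\widehat D$, and the entries of $(y,Z)$ rounded to $L$ binary places, where $L$ is a polynomial in $np$ of its choice. If $\zeta$ and $\Xi$ are computed from data rounded to $np$ places, then \eqref{identity} and Lemma~\ref{lem:noise} remain true, with a larger $C$. Our upper bounds are therefore unaffected by rounding.

\section{Instrumented subset selector}\label{sec:iv}

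Our first estimator uses neither $\widehat D$ nor $b$. It is an elementary sparse instrumental variables estimator, in the spirit of \cite{GT,Kang}. Let $(\hat J,\hat\theta^{IV})$ solve
\begin{equation}\label{iv}
\min_{J,\theta}\Big\{\big|\big(\fracn Z^T(y-Z\theta)\big)_{J^c}\big|_{(s)}:\ |J|\le s,\ \theta_{J^c}=0\Big\}.
\end{equation}

\begin{theorem}\label{th:iv}
Let (A1)--(A3) hold, let $\theta^*$ be $s$-sparse, and let $n\ge C\iota^{-2}s\log p$ with $C$ large enough. With probability at least $1-1/p$, for all $1\le q\le2$,
\[
|\hat\theta^{IV}-\theta^*|_q\le\frac{C}{\iota}\,s^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1).
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}, where $\|\Xi\|_{(3s)}\le\iota/2$. Since $D$ is diagonal, the term $D\theta$ in \eqref{identity} vanishes on $J^c$. Hence the criterion in \eqref{iv} is at most $|\zeta|_{(s)}$ at $(J^*,\theta^*)$, and therefore also at the minimizer. Put $\Delta=\hat\theta^{IV}-\theta^*$ and $T=\hat J\cup J^*$. By (A2) and \eqref{identity},
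\[
\iota|\Delta|_2\le|(\Sigma\Delta)_{T^c}|_{(s)}\le2|\zeta|_{(s)}+|\Xi\Delta|_{(s)}\le2\sqrt s\,|\zeta|_\infty+\frac\iota2|\Delta|_2 .
\]
It remains to use $|\Delta|_q\le(2s)^{1/q-1/2}|\Delta|_2$.
\end{proof}

\section{Compensated hard thresholding}\label{sec:ht}

To compare constants with the lower bound, we need a version of \eqref{brt} with an explicit constant in the pilot term. We obtain it from iterative hard thresholding \cite{BD}. Let $\mathcal T_s$ keep the $s$ entries of largest absolute value and set the others to zero. Starting from $\theta^0=0$, define
\[
\theta^{k+1}=\mathcal T_s\big(\theta^k+\fracn Z^T(y-Z\theta^k)+\widehat D\theta^k\big),
\]
and let $\hat\theta^{HT}=\theta^{k+1}$ for $k=\lceil\log_2n\rceil$. This is a polynomial-time estimator.

\begin{theorem}\label{th:ht}
Let (A1), (A3) and (A4) hold with $b\le\rho$, let $\theta^*$ be $s$-sparse, and let $n\ge C\rho^{-2}s\log p$ with $C$ large enough. With probability at least $1-1/p$, for all $1\le q\le2$,
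\[
|\hat\theta^{HT}-\theta^*|_q\le Cs^{1/q}\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1)+(1+17\rho)\,s^{1/q}\,b\,|\theta^*|_\infty .
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}, where $\|\Xi\|_{(3s)}\le\rho$. Put $E=D-\widehat D$, $\bar\theta=\theta^*-E\theta^*$ and $\Delta^k=\theta^k-\theta^*$. By \eqref{identity},
\[
\theta^{k+1}=\mathcal T_s(\bar\theta+r^k),\qquad r^k=\zeta+(I-\Sigma-\Xi-E)\Delta^k .
\]
Let $T$ be the union of $J^*$ and the support of $\theta^{k+1}$. Then $\theta^{k+1}$ is a best $s$-sparse approximation of $(\bar\theta+r^k)_T$, and $\bar\theta$ is a competitor. Since $\|I-\Sigma-\Xi-E\|_{(3s)}\le3\rho$, this gives
\begin{equation}\label{ht1}
|\theta^{k+1}-\bar\theta|_2\le2|r^k_T|_2\le3\sqrt s\,|\zeta|_\infty+6\rho|\Delta^k|_2 .
\end{equation}
As $6\rho\le1/2$ and $|\bar\theta-\theta^*|_2\le b|\theta^*|_2$, induction yields
\[
|\Delta^k|_2\le2b|\theta^*|_2+6\sqrt s\,|\zeta|_\infty+2^{-k}|\theta^*|_2 .
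\]
Insert this into \eqref{ht1} at the last iteration. We obtain
\[
|\hat\theta^{HT}-\theta^*|_q\le b|\theta^*|_q+(2s)^{1/q-1/2}\big(12\rho b|\theta^*|_2+6\sqrt s\,|\zeta|_\infty+|\theta^*|_2/n\big).
\]
The theorem follows from $|\theta^*|_q\le s^{1/q}|\theta^*|_\infty$, $|\theta^*|_2\le\sqrt s\,|\theta^*|_\infty$ and $12\sqrt2<17$.
\end{proof}

\section{Lower bound for polynomial-time estimators}\label{sec:lower}

We now let $s$ grow. Let $n=n(s)$ and $p=p(s)$ be positive integers and $b=b(s)$ a rational number, all computable in time polynomial in $s$. Assume that, for some constant $C_0$ and all large $s$,
\begin{equation}\label{regime}
n\le s^{C_0},\qquad s^{1+\rho}\le p\le s^{C_0},\qquad 0<b\le\rho/10 .
\end{equation}
Let $\mathcal P_s(\iota)$ be the set of triples $(\Sigma,D,\theta^*)$ such that (A1)--(A4) hold with $\widehat D=bI$, the vector $\theta^*$ is $s$-sparse, and $|\theta^*|_\infty=1$.

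\begin{theorem}\label{th:lower}
Assume \eqref{regime} and $\mathsf{NP}\ne\mathsf{RP}$. For every polynomial-time estimator $\hat\theta$, there are infinitely many $s$ for which some model in $\mathcal P_s(s^{-\rho})$ satisfies
\begin{equation}\label{lower}
\PP\Big(|\hat\theta-\theta^*|_q\ge(1-\rho)\,s^{1/q}\,b\,|\theta^*|_\infty\ \text{ for all }1\le q\le\infty\Big)\ge1-\rho .
\end{equation}
If, moreover, 3SAT with $\nu$ variables has no bounded-error randomized algorithm with running time $2^{O(\sqrt\nu)}$, then the same holds on $\mathcal P_s((\log s)^{-C_1})$, for a constant $C_1=C_1(\rho,K)$.
\end{theorem}

The second hypothesis is weaker than the randomized exponential time hypothesis.

The idea of the proof is as follows. Most non-zero entries of $\theta^*$ equal about $1-b\pm b$. Their signs spell out an encoding of a satisfying assignment of a Boolean formula. They leave no trace on the corresponding covariances with $y$, because they are compensated by $D$. The model is identified only because a block of much smaller entries of $\theta^*$ is sparse for the correct signs and for no others.

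We use two tools. The first is list decoding; see \cite{STV}. For every fixed $\eta>0$, there is a polynomial-time encoding ${\rm Enc}:\{0,1\}^\nu\to\{-1,1\}^\ell$, with $\ell$ polynomial in $\nu$, and a polynomial-time algorithm with the following property. Given a word in $\{-1,1\}^\ell$, it lists all messages whose encodings agree with that word in at least $(\frac12+\eta)\ell$ positions.

The second tool is proved in the Appendix. A \emph{circuit system} in the variables $v_1,\dots,v_m$ is a set of at most $m+1$ equations, each of the form $v_k=1-v_iv_j$ or $v_k=1$.

\begin{lemma}\label{lem:hard}
For every integer $\Lambda\ge1$, there are constants $t,C$ and a randomized polynomial-time algorithm as follows. Its input is a circuit system in $m$ variables, where $m$ is a large enough power of two. It either aborts, or outputs an integer $P\le m^C$, a vector $z^0\in\R^P$, a basis of a subspace $V\subset\R^P$, and a matrix $B\in[-1,1]^{m\times P}$, all rational. If the system has a solution in $\{0,1\}^m$, then with probability at least $m^{-C}$:
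\begin{itemize}
\item[(i)] $z^0+V$ contains a vector $z^*\in\{0,1\}^P$ with exactly $h=m^t$ ones, and $Bz^*=2v^*-\mathbf 1$ for a solution $v^*\in\{0,1\}^m$ of the system;
\item[(ii)] $|z|_\infty\le m^C|z_{\Omega^c}|_\infty$ for all $z\in V$ and all $\Omega\subset[P]$ with $|\Omega|\le\Lambda h$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that $\hat\theta$ violates \eqref{lower} for all large $s$ and all models in the class. We use $\hat\theta$ to find a satisfying assignment of a satisfiable 3CNF formula $\phi$ with $\nu$ variables, $\nu$ large. Step 1 builds a model from $\phi$. Step 2 shows that the law of the data can be computed without solving $\phi$. Step 3 shows that the model belongs to the class. Steps 4 and 5 recover an assignment.

Put $\eta=\rho/10$ and $\Lambda=\lceil4K/\eta\rceil$. We write $x\lesssim x'$ if $x\le m^Cx'$ with $C=C(\rho,K)$.

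\medskip
\noindent{\it Step 1. The model.} Take a NAND circuit of polynomial size that computes $\phi(\alpha)$ and the bits of ${\rm Enc}(\alpha)$ from $\alpha\in\{0,1\}^\nu$. Introduce one variable for each input and each gate, and require that $\phi(\alpha)=1$. After adding unused variables, this is a circuit system in $m=\nu^{O(1)}$ variables, with $m$ a power of two.

Apply Lemma~\ref{lem:hard} and suppose that (i) and (ii) hold. Keep only the $\ell$ rows of $B$ that correspond to the encoding. Then
\[
Bz^*=c^*:={\rm Enc}(\alpha^*)
\]
for a satisfying assignment $\alpha^*$. Let $s\ge m^{C_2}$, where $C_2=C_2(\rho,K)$ is large; we specify $s$ in Step 5. Set
\[
r_1=\Big\lfloor\frac{(1-2\eta)s}{2\ell}\Big\rfloor,\qquad r_2=\Big\lfloor\frac{\eta s}{P}\Big\rfloor,\qquad r_3=\Big\lfloor\frac{\eta s}{h}\Big\rfloor,\qquad \tau=\frac\eta P .
\]
Let $k_0=C_3Ks\lceil\log_2p\rceil$ and $k_1=C_3k_0$, where $C_3$ is a large absolute integer. Choose disjoint sets $G_1,\dots,G_4\subset[p]$ of sizes $2\ell r_1$, $Pr_2$, $Pr_3$ and $k_1$. This is possible because their total size is at most $(P+1)s+k_1\le s^{1+\rho}$.

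Let $R_1:\R^\ell\to\R^p$ write $r_1$ copies of its argument, and $r_1$ copies of its negative, into $G_1$. Let $R_2,R_3:\R^P\to\R^p$ write $r_2$ copies into $G_2$ and $r_3$ copies into $G_3$, respectively. Define
\[
U=R_1B+R_2+\tau R_3,\qquad H=-\frac{\tau}{r_2}\big(R_3R_2^T+R_2R_3^T\big).
\]
Since $r_3/r_2\le2P/h\le P^2$, we have $\|H\|=\tau\sqrt{r_3/r_2}\le\eta$. A direct computation gives
\begin{equation}\label{cancel}
(I+H)U=U':=R_1B+(1-\tau^2r_3/r_2)R_2 .
\end{equation}
The point of \eqref{cancel} is that the rows of $U'$ vanish outside $G_1\cup G_2$.

Let $\Pi$ be the orthogonal projector onto $UV$. Draw a $k_0\times p$ matrix $F$ of random signs, and put
\[
\Gamma=k_0^{-1}(I-\Pi)F^TF(I-\Pi),\qquad \Sigma_0=I+H+\eta\Gamma .
\]
Let $e$ be the indicator vector of $G_1\cup G_2$, and let
\[
a=\frac{1+b}{1+2b},\qquad a'=\frac{b}{1+2b},\qquad \theta^*=ae+a'Uz^* .
\]
Then $|\theta^*|_\infty=a+a'=1$, and $\theta^*$ has at most $2\ell r_1+Pr_2+hr_3\le s$ non-zero entries. On $G_1\cup G_2$ we have $\theta_j^*\ge a-a'=a'/b$.

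Let $E$ be diagonal, with $E_{jj}=a'(U'z^*)_j/\theta^*_j$ on $G_1\cup G_2$ and $E_{jj}=0$ elsewhere. Since $|U'z^*|_\infty\le1$,
\begin{equation}\label{E}
|E|_\infty\le b,\qquad E\theta^*=a'U'z^* .
\end{equation}
The model is $(\Sigma,D,\theta^*)$, with
\[
\Sigma=\Sigma_0-E,\qquad D=bI+E .
\]
It satisfies (A3) and (A4).

\medskip
\noindent{\it Step 2. The law of the data.} The rows of $(Z,y)$ are centered Gaussian vectors with covariance matrix
\begin{equation}\label{cov}
\begin{pmatrix}\Sigma_0+bI&\gamma\\ \gamma^T&1+\gamma^T\theta^*\end{pmatrix},\qquad \gamma=\Sigma\theta^* .
\end{equation}
We check that this matrix can be computed without $z^*$. Put $g=\Gamma Uz^0$. Since $z^*-z^0\in V$, we have $\Gamma Uz^*=g$. Thus $\Sigma_0Uz^*=U'z^*+\eta g$ by \eqref{cancel}, and \eqref{E} gives
\[
\gamma=\Sigma_0\theta^*-E\theta^*=a\Sigma_0e+a'\eta g .
\]
Next, $\gamma^T\theta^*=a\gamma^Te+a'\gamma^TUz^*$, where
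\[
\gamma^TUz^*=a\,e^TU'z^*+a\eta\,e^Tg+a'\eta\,g^TUz^* .
\]
By the symmetry of $\Gamma$, we have $g^TUz^*=g^TUz^0$. Since $e^TR_1=0$ and $z^*$ has $h$ ones, we have $e^TU'z^*=(r_2-\tau^2r_3)h$. So \eqref{cov} is a rational matrix that is computable in time polynomial in $s$.

\medskip
\noindent{\it Step 3. The design assumptions.} By Lemma~\ref{lem:jl} and union bounds over $T$, the following hold with probability at least $1/2$ if $C_3$ is large. For all $|T|\le Ks$, all $\Delta$ supported in $T$ and all $f\in\R^{k_0}$,
\begin{gather}
\tfrac12k_0|(I-\Pi)\Delta|_2^2\le|F(I-\Pi)\Delta|_2^2\le2k_0|(I-\Pi)\Delta|_2^2,\label{F1}\\
|(F^Tf)_{G_4\setminus T}|_2^2\ge\tfrac14k_1|f|_2^2 .\label{F2}
\end{gather}
For \eqref{F2}, the lemma is applied to the rows of $F^T$ indexed by $G_4\setminus T$, of which there are at least $k_1/2$. Assume \eqref{F1} and \eqref{F2}. As $\Gamma\succeq0$ and $\|H-E\|\le2\eta$, we get $\Sigma\succeq(1-2\eta)I$ and $\|\Sigma\|_{(Ks)}\le1+4\eta$. This proves (A1).

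To check (A2), let $\Delta$ be supported in $T$, with $|T|\le Ks$. Write $\Pi\Delta=Uz$ with $z\in V$, and put $\Delta'=(I-\Pi)\Delta=\Delta-Uz$. Let $\Omega$ be the set of $j\in[P]$ such that $T$ contains more than half of the $r_3$ copies of $j$ in $G_3$. Then
\[
|\Omega|\le2Ks/r_3\le4Kh/\eta\le\Lambda h .
\]
For $j\notin\Omega$, at least $r_3/2$ entries of $\Delta'$ equal $-\tau z_j$. Hence $|z_{\Omega^c}|_\infty\lesssim|\Delta'|_2/\sqrt s$, and (ii) gives $|z|_\infty\lesssim|\Delta'|_2/\sqrt s$. The vector $Uz$ has at most $(P+1)s$ non-zero entries, each bounded by $P|z|_\infty$. Therefore
\begin{equation}\label{spread}
|\Delta|_2\le|\Delta'|_2+|Uz|_2\lesssim|\Delta'|_2 .
\end{equation}
The rows of $H$, $E$ and $\Pi$ indexed by $G_4$ vanish. So on $G_4\setminus T$ the vector $\Sigma\Delta$ coincides with $\eta k_0^{-1}F^TF\Delta'$. Among at most $k_1$ entries, the $s$ largest carry at least a fraction $s/k_1$ of the squared norm. By \eqref{F2}, \eqref{F1} and \eqref{spread},
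\begin{equation}\label{strength}
|(\Sigma\Delta)_{T^c}|_{(s)}\ge\frac{\eta\sqrt s}{2k_0}|F\Delta'|_2\ge\eta\sqrt{\frac{s}{8k_0}}\,|\Delta'|_2\ge\frac{m^{-C_4}}{\sqrt{\log p}}\,|\Delta|_2 ,
\end{equation}
where $C_4=C_4(\rho,K)$ does not depend on $s$.

\medskip
\noindent{\it Step 4. Decoding.} Suppose that $|\hat\theta-\theta^*|_q<(1-\rho)s^{1/q}b$ for some $q$. Since $|G_1|\le s$, H\"older's inequality gives $|(\hat\theta-\theta^*)_{G_1}|_1<(1-10\eta)sb$. On the other hand,
\[
a'|G_1|\ge(1-2\eta)b\cdot(1-3\eta)s\ge(1-5\eta)sb .
\]
Consequently $|(\hat\theta-\theta^*)_{G_1}|_1\le(1-5\eta)a'|G_1|$.

The set $G_1$ consists of $2r_1$ blocks, and on each of them $\theta^*=a\mathbf 1\pm a'c^*$ with a known sign. So for at least one block, the restriction $\hat c$ of $\pm(\hat\theta-a\mathbf 1)/a'$ satisfies $|\hat c-c^*|_1\le(1-5\eta)\ell$. Clipping the entries of $\hat c$ to $[-1,1]$ preserves this inequality, which then reads $\hat c^Tc^*\ge5\eta\ell$.

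Now $\hat c_j=\frac12\int_{-1}^1{\rm sign}(\hat c_j-\lambda)\,d\lambda$. Hence, for some threshold $\lambda$ different from all the $\hat c_j$, the word $({\rm sign}(\hat c_j-\lambda))_j$ agrees with $c^*$ in at least $(\frac12+\eta)\ell$ positions. Each block gives at most $\ell+1$ such words. We list decode all of them and test every listed message in $\phi$. This finds a satisfying assignment.

\medskip
\noindent{\it Step 5. Conclusion.} The algorithm computes \eqref{cov}, and aborts if this matrix is not positive definite. It then simulates $n$ rounded observations, runs $\hat\theta$, and applies Step 4.

On the events of Steps 1 and 3, the simulation can be done in polynomial time within total variation distance $\rho/2$. Indeed, use the rational $LDL^T$ factorization of \eqref{cov} and normal variables generated to high precision. Each entry of the data has variance at least $1/2$, so it lies within $2^{-L'}$ of a rounding boundary with probability at most $C2^{L-L'}$. Polynomially many digits $L'$ therefore suffice.

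For the first claim, take $s=m^{C_2}$ with $C_2$ a large integer. By \eqref{strength} and \eqref{regime}, the model lies in $\mathcal P_s(s^{-\rho})$. The hypothesis of Step 4 then holds with probability at least $\rho/2$ under the simulated law. Thus the algorithm runs in polynomial time and satisfies $\phi$ with probability at least $m^{-C}\rho/4$. It never accepts an unsatisfiable formula. Polynomially many repetitions put 3SAT in $\mathsf{RP}$, a contradiction.

For the second claim, take $s=2^{\lceil\sqrt\nu\rceil}$. Then $s\ge m^{C_2}$ for large $\nu$, and $m\le(\log s)^C$. By \eqref{strength}, the model lies in $\mathcal P_s((\log s)^{-C_1})$. The same algorithm now decides 3SAT in time $2^{O(\sqrt\nu)}$.
\end{proof}

The three theorems combine into the following comparison on a single class.

\begin{corollary}\label{cor}
Assume \eqref{regime} and $n\ge s^{1+3\rho}/b^2$, and let $1\le q\le2$. For all large $s$ and every model in $\mathcal P_s(s^{-\rho})$, with probability at least $1-1/p$,
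\[
\frac{|\hat\theta^{IV}-\theta^*|_q}{s^{1/q}b}\le\frac Cb\sqrt{\frac{s^{1+2\rho}\log p}{n}}=o(1),\qquad
\frac{|\hat\theta^{HT}-\theta^*|_q}{s^{1/q}b}\le1+18\rho .
\]
Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator keeps this ratio below $1-\rho$ with probability larger than $\rho$, uniformly over $\mathcal P_s(s^{-\rho})$ and for all large $s$.
\end{corollary}

\begin{proof}
Use $|\theta^*|_2\le\sqrt s$ in Theorems~\ref{th:iv} and~\ref{th:ht}, which hold on the same event, and apply Theorem~\ref{th:lower}.
\end{proof}

For fixed $b$, the gap is already present with $n$ of order $s^{1+3\rho}$. It also covers the range of \cite{BRT16}. For instance, take $b=s^{-2}$, $n=s^6$ and $p=s^7$. By Remark~\ref{rem:source}, the $\{\ell_1,\ell_2,\ell_\infty\}$-compensated MU selector is then optimal up to a constant among polynomial-time estimators, unless $\mathsf{NP}=\mathsf{RP}$. Exhaustive search is better by a factor of order at least $s^{1/2-\rho}/\sqrt{\log s}$.

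\begin{remark}
With $\widehat D=bI$, Assumption (A4) says only that the variances lie in $[0,2b]$. With high probability, the diagonal entries of $W^TW/n$ are then at most $\bar\delta^2=4b$. This is the setting of Theorem 1 and Remark 1 in \cite{BRT16}. So Theorem~\ref{th:lower} also matches the term $s^{1/q}\bar\delta^2|\theta^*|_\infty$ for their first estimator in that setting, up to a constant.
\end{remark}

\begin{remark}
The reduction computes the matrix \eqref{cov} exactly. The lower bound therefore persists if the estimator is also given the population covariance matrix of $(Z,y)$ in the models of Step 1.
\end{remark}

\begin{remark}
Theorem~\ref{th:lower} is a worst-case statement, and it does not exclude efficient estimators for particular families of designs. The constant $K$ in (A2) is arbitrary, but our proof needs $\iota$ to tend to zero, however slowly in the polynomial scale. We do not know whether the theorem holds with a constant $\iota$.
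\end{remark}

\section*{Appendix: Auxiliary lemmas}

We prove Lemma~\ref{lem:hard}. Fix $\Lambda$, and set
\[
t=2\Lambda+2,\qquad d=\big\lceil(1-\tfrac1{2t})m\big\rceil .
\]
By Bernoulli's inequality, $d^{t-1}\ge m^{t-1}/2$. Here $x\lesssim x'$ means $x\le m^Cx'$ with $C=C(\Lambda)$, and $m$ is large in terms of $\Lambda$.

\begin{lemma}\label{lem:pivot}
Let $\mathcal K\subset\R^N$ be a subspace of dimension $r$. There are a set $J\subset[N]$ of size $r$ and a basis $(\psi^k)_{k\in J}$ of $\mathcal K$ such that $|\psi^k|_\infty\le1$, and $\psi^k_j=\mathbf 1\{j=k\}$ for $j,k\in J$. In particular, $x=\sum_{k\in J}x_k\psi^k$ for all $x\in\mathcal K$.
\end{lemma}

\begin{proof}
Take an $N\times r$ basis matrix, and let $J$ index an $r\times r$ submatrix with largest absolute determinant. Multiply on the right by the inverse of this submatrix and apply Cramer's rule.
\end{proof}

Let $\mu$ be a large integer depending on $\Lambda$, and put
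\[
Q=m^\mu,\qquad M=m^{\mu(\mu+1)+2},\qquad N=2mM .
\]
Identify $[N]$ with $[m]\times\{0,1\}\times[M]$. Let $A$ be a $\mu m\times N$ matrix with i.i.d.\ entries, each the difference of two independent uniform elements of $[Q]$. We write $A_j$ for a column and $A_T$ for a set of columns. The next lemma plays the role of the coding gadget of \cite{BGLR}.

\begin{lemma}\label{lem:gadget}
Fix $v\in\{0,1\}^m$. With probability at least $1/2$:
\begin{itemize}
\item[(a)] $|Ax|_2\ge|x|_2$ for every $d$-sparse $x$;
\item[(b)] for every $|T|\le2\Lambda m$, the matrix $A_T^TA_T$ has at most $2\Lambda$ eigenvalues smaller than $1$;
\item[(c)] $\sum_{i=1}^mA_{(i,v_i,k_i)}=0$ for some $(k_1,\dots,k_m)\in[M]^m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(r,d')$ be either $(1,d)$ or $(2\Lambda+1,2\Lambda m)$. In both cases $d'\le(1-\frac1{3t})rm$. If (a) or (b) fails, then for the corresponding pair there is an $r$-dimensional subspace, supported on a set of $d'$ coordinates, on which $|Ax|_2\le|x|_2$.

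Take its basis from Lemma~\ref{lem:pivot}, and round all entries to the nearest multiple of $1/Q$. The rounded vectors $\tilde\psi^k$ still form an identity matrix on $J$, and
\[
|A\tilde\psi^k|_\infty\le\sqrt{d'}+d'\le2d' .
\]
There are at most $N^{d'}(3Q)^{rd'}$ possible rounded families. Fix one, and condition on the columns of $A$ outside $J$. Each of the $r\mu m$ entries of $A_J$ must then fall in a given interval of length $4d'$. This has probability at most $(5d'/Q)^{r\mu m}$.

We have $N\le m^{\mu(\mu+1)+4}$, $3Q\le m^{\mu+1}$ and $5d'\le m^2$. So the logarithm to base $m$ of the failure probability is at most
\[
d'\{(\mu+1)(\mu+r)+4\}-r\mu(\mu-2)m .
\]
This is at most $-m$ when $\mu$ is large in terms of $t$. Hence (a) and (b) hold with probability tending to one.

For (c), let $S_k$ be a sum of $k$ independent entries, and put $p_k=\PP(S_k=0)$. The characteristic function $\varphi$ of an entry is non-negative. By Fourier inversion,
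\[
\max_x\PP(S_k=x)=p_k=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi^k .
\]
Since $S_m$ takes at most $2Qm$ values, $p_m\ge1/(2Qm)$. By Jensen's inequality, $p_k\le p_m^{k/m}$ for $k\le m$.

Let $Y$ count the tuples satisfying (c), so that $\E Y=M^mp_m^{\mu m}$. At most $\binom mlM^{2m-l}$ ordered pairs of tuples agree in exactly $l$ positions. For such a pair, condition on the columns of the first tuple. Both sums then vanish with probability at most
\[
(p_mp_{m-l})^{\mu m}\le p_m^{2\mu m}(2Qm)^{\mu l}.
\]
Therefore
\[
\frac{\E Y^2}{(\E Y)^2}\le\Big(1+\frac{(2Qm)^\mu}{M}\Big)^m\le\exp(2^\mu/m),
\]
and $\PP(Y>0)\ge(\E Y)^2/\E Y^2$ tends to one.
\end{proof}

\begin{lemma}\label{lem:tensor}
Assume (a), and let $0\le k\le t-1$. If $x\in(\ker A)^{\otimes k}$ and $\Omega\subset[N]^k$ satisfies $|\Omega|<d^k$, then $|x|_\infty\lesssim|x_{\Omega^c}|_\infty$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ the set $\Omega$ is empty. For $k\ge1$, let $T$ be the set of $j$ such that at least $d^{k-1}$ elements of $\Omega$ have first index $j$. Then $|T|<d$. By induction, all entries of $x$ with first index outside $T$ are $\lesssim|x_{\Omega^c}|_\infty$. Fixing the last $k-1$ indices of $x$ gives a vector $x'\in\ker A$. By (a),
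\[
|x'_T|_2\le|Ax'_T|_2=|Ax'_{T^c}|_2\lesssim|x'_{T^c}|_\infty ,
\]
which bounds the remaining entries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
{\it Step 1. Construction.} Draw $A$ as above. Independently, draw $\omega$ uniformly from $[2N]^N$ and $\omega_0$ uniformly from $[2Nm]$. Consider the following equations in $u\in\R^N$:
\[
u_j^2=u_j\ \ (j\in[N]),\qquad\sum_{\sigma,k}u_{(i,\sigma,k)}=1\ \ (i\in[m]),\qquad Au=0,\qquad\omega^Tu=\omega_0,
\]
together with the equations of the circuit system evaluated at $v_i(u)=\sum_ku_{(i,1,k)}$. Write them as $f(u)=0$, $f\in\mathcal S$. Each $f$ has degree at most $2$ and integer coefficients whose absolute sum is $\lesssim1$.

Suppose that the circuit system has a solution $v\in\{0,1\}^m$. On the event of Lemma~\ref{lem:gadget}, the equations other than $\omega^Tu=\omega_0$ have a solution, by (c). All their solutions are $0/1$ vectors with $m$ ones. We now use the isolation lemma \cite{MVV}: for a non-empty family of subsets of $[N]$ and independent uniform weights in $[2N]$, the minimum weight is attained by a unique set with probability at least $1/2$. The number $\omega_0$ equals this minimum with probability $1/(2Nm)$. Hence, with probability at least $1/(8Nm)$, properties (a) and (b) hold and $\mathcal S$ has exactly one zero $u^*$. We work on this event.

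Let $\mathcal L$ be the space of linear functionals $L$ on polynomials of degree at most $t$ such that $L(fg)=0$ whenever $f\in\mathcal S$ and $\deg(fg)\le t$. Put $P=N^t$ and
\[
z(L)=\big(L(u_{j_1}\cdots u_{j_t})\big)_{(j_1,\dots,j_t)\in[N]^t},\qquad V=\{z(L):L\in\mathcal L,\ L(1)=0\}.
\]
Let $z^0=z(L^0)$ for some $L^0\in\mathcal L$ with $L^0(1)=1$, and abort if there is none. These objects are found by Gaussian elimination. Finally, let
\[
(Bz)_i=m^{1-t}\sum_{k,j_2,\dots,j_t}\big(z_{(i,1,k),j_2,\dots,j_t}-z_{(i,0,k),j_2,\dots,j_t}\big).
\]
Evaluation at $u^*$ belongs to $\mathcal L$. It gives $z^*=(u^*)^{\otimes t}$, which satisfies (i) with $v^*=v(u^*)$.

To prove (ii), fix $L\in\mathcal L$ with $L(1)=0$ and a set $\Omega$ with $|\Omega|\le\Lambda m^t$. Put $z=z(L)$ and $\varepsilon=|z_{\Omega^c}|_\infty$.

\medskip
\noindent{\it Step 2. Reduction to a bounded number of variables.} The equations $Au=0$ imply $z\in(\ker A)^{\otimes t}$. Let $T$ be the set of $j$ such that at least $d^{t-1}$ elements of $\Omega$ have first index $j$. Then $|T|\le\Lambda m^t/d^{t-1}\le2\Lambda m$. By Lemma~\ref{lem:tensor}, all entries of $z$ with first index outside $T$ are $\lesssim\varepsilon$.

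Let $\mathcal K$ be the span of the eigenvectors of $A_T^TA_T$ with eigenvalue smaller than $1$, viewed as a subspace of $\R^N$. By (b), $\dim\mathcal K\le t-2$. Take $J$ and $(\psi^k)_{k\in J}$ from Lemma~\ref{lem:pivot}, and define the linear map $\psi(u)=\sum_{k\in J}u_k\psi^k$.

For a monomial $g$ of degree $t-1$, the vector $x=(L(u_jg))_{j\in[N]}$ satisfies $Ax=0$ and $|x_{T^c}|_\infty\lesssim\varepsilon$. Hence $|Ax_T|_2\lesssim\varepsilon$, and $x$ is at distance $\lesssim\varepsilon$ from $\mathcal K$. As $\psi$ is the identity on $\mathcal K$, we get $|x-\psi(x)|_\infty\lesssim\varepsilon$, that is,
\begin{equation}\label{subst}
\big|L\big((u_j-\psi(u)_j)\,g\big)\big|\lesssim\varepsilon\qquad\text{for all }j\in[N].
\end{equation}
Multiplying a polynomial of degree less than $t$ by $\sum_{\sigma,k}u_{(1,\sigma,k)}$ does not change its value under $L$. So \eqref{subst} extends to all monomials $g$ of degree at most $t-1$. Replacing the factors of a monomial one at a time, we conclude that
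\begin{equation}\label{subst2}
|L(f)-L(f\circ\psi)|\lesssim\varepsilon
\end{equation}
for every polynomial $f$ of degree at most $t$ whose coefficients have absolute sum $\lesssim1$.

\medskip
\noindent{\it Step 3. Representation by point masses.} For $\beta\in\{0,1\}^J$, put
\[
\chi_\beta(u)=\prod_{k:\beta_k=1}u_k\prod_{k:\beta_k=0}(1-u_k),\qquad\pi_\beta=L(\chi_\beta),\qquad u^\beta=\sum_{k\in J}\beta_k\psi^k .
\]
Then $u^\beta$ coincides with $\beta$ on $J$, and $|u^\beta|_\infty\le t$. The polynomial $f\circ\psi$ involves only the variables $u_k$, $k\in J$. Using the equations $u_k^2=u_k$, it reduces to $\sum_\beta f(u^\beta)\chi_\beta$ without exceeding degree $t$. Thus \eqref{subst2} becomes
\begin{equation}\label{atoms}
\Big|L(f)-\sum_\beta\pi_\beta f(u^\beta)\Big|\lesssim\varepsilon .
\end{equation}
For $f\in\mathcal S$, the product $f\chi_\beta$ has degree at most $2+|J|\le t$, so $L(f\chi_\beta)=0$. Applying \eqref{atoms} to this product gives
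\begin{equation}\label{kill}
|\pi_\beta f(u^\beta)|\lesssim\varepsilon\qquad\text{for all }f\in\mathcal S,\ \beta\in\{0,1\}^J .
\end{equation}

\medskip
\noindent{\it Step 4. Use of uniqueness.} Let $C'$ be a large constant, and suppose that $|f(u^\beta)|\le m^{-C'}$ for all $f\in\mathcal S$. The equations $u_j^2=u_j$ show that $u^\beta$ is within $2m^{-C'}$, in sup-norm, of a vector $\bar u\in\{0,1\}^N$. If $C'$ is large enough, then $|f(\bar u)|<1$ for all $f\in\mathcal S$. These values are integers, so they vanish. Hence $\bar u=u^*$, and $\beta$ is the restriction of $u^*$ to $J$.

For every other $\beta$, some $f\in\mathcal S$ has $|f(u^\beta)|>m^{-C'}$, and \eqref{kill} gives $|\pi_\beta|\lesssim\varepsilon$. Since $\sum_\beta\pi_\beta=L(1)=0$ and there are at most $2^t$ terms, the same bound holds for the remaining $\beta$. Applying \eqref{atoms} to the monomials of degree $t$, we obtain $|z|_\infty\lesssim\varepsilon$. This is (ii).
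\end{proof}

\end{document}
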